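# Symmetric networks of minimal width approximate at the optimal rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Permutation invariant networks compute statistics of a batch of $B$ samples in $\mathbb R^d$. Lucas et al. (2018) proved that sigmoid layers which combine each sample with a batch average approximate all continuous symmetric functions. Their theorem bounds neither the width nor the depth. We show that $d+1$ channels suffice for every batch size, and that $d$ channels never do. At this minimal width, depth $L$ gives error at most $C_s(B!\,L^2)^{-s/(Bd)}$ on symmetric functions of any smoothness $s>0$, once $L$ is large. The constant depends only on $s$. We prove a matching lower bound, in terms of the number of parameters, for networks of any width with a piecewise rational nonlinearity such as ReLU or the softsign sigmoid.

## 1. Introduction

Many learning problems take an unordered collection of samples as input. A discriminator that inspects a whole batch, for instance, can notice that a generator misses part of the data distribution. For this purpose Lucas et al. (2018) add a batch average to each layer of an ordinary network. Their main theorem states that the resulting networks are dense in the continuous symmetric functions.

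Density does not say how large the network must be. Later quantitative results mostly concern networks that average only once. All information about the batch must then cross a single layer, whose width has to grow linearly with the batch size.

Averaging at every layer removes this constraint. We study the extreme case, in which $d$ channels hold the sample and only one is left for computing. One could expect such a narrow network to need many more parameters than a wide one. We prove that it attains the best rate available to ReLU networks of any width.

Our contributions are as follows:

- We determine the minimal width for universality with scalar output. It is $d+1$, and a single network of this width can serve all batch sizes.
- At this width, we obtain the rate $L^{-2s/(Bd)}$ for every smoothness $s>0$, with no logarithmic loss.
- We find how the leading constant depends on $B$ and $d$. For piecewise rational sigmoids, our upper and lower bounds differ by a factor independent of both.

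## 2. Related work

Deep Sets (Zaheer et al., 2017) pool once. They are universal with $2Bd+1$ pooled channels (Dym & Gortler, 2025; Amir et al., 2023). They need at least $B$ such channels when $d=1$ (Wagstaff et al., 2022), and at least $d(B-1)$ in general (Syed et al., 2026). For stacked equivariant layers, Segol & Lipman (2020) give a width of order $\binom{B+d}{d}$. Furuya et al. (2024) treat all batch sizes at once with transformers of token dimension $d+3$, but do not bound the size of the inner perceptrons or give a rate.

The closest quantitative result is that of Siegel et al. (2026). For Hölder exponents $s\le1$, their ReLU Deep Sets reach error $\varepsilon$ with about $\varepsilon^{-Bd/(2s)}$ parameters. They leave higher smoothness open. We reach this exponent for every $s$, with a width that does not depend on $B$. A gain of $\sqrt{B!}$ from symmetry appears in the generalization bounds of Sannai et al. (2021).

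For ordinary networks with scalar output, the minimal width is $d+1$ for ReLU (Hanin & Sellke, 2017). For the sigmoid, Johnson (2019) gives the lower bound $d+1$, whose proof we reuse, and Kidger & Lyons (2020) give the upper bound $d+2$. Rates with the exponent $2s$, at larger widths, are due to Yarotsky (2018), Yarotsky & Zhevnerchuk (2020) and Siegel (2023). From these works we take the multiscale coding of local polynomials, the use of bit extraction (Bartlett et al., 1998), and the lower bound through VC dimension. Shifted grids go back to Kolmogorov (1957).

Computing a quantity, using it and then erasing it is an idea of Bennett (1973) and of Ben-Or & Cleve (1992). Our squaring step resembles the one of Bringmann et al. (2018) for branching programs of width two. Generating polynomial vector fields from shears and related maps is the method of Andersén & Lempert (1992). What we need in addition is a count of layers that is tight up to constants.

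## 3. Narrow permutation invariant networks

### 3.1. Architecture and target functions

For a batch $z$ with rows $z_1,\dots,z_B$, let $\rho(z)=\frac1B\sum_b z_b$. This average is copied along the batch when needed. An *affine layer* is a map
$$A(z)_b=\beta+z_b\Lambda+\rho(z)\Gamma ,$$
whose parameters are the entries of $\beta,\Lambda,\Gamma$. The networks of Lucas et al. (2018) are the functions
$$F=\rho\circ A_L\circ\sigma\circ A_{L-1}\circ\cdots\circ\sigma\circ A_0, \tag{1}$$
where $\sigma$ acts entrywise. The *depth* is $L$. The *width* is the largest number of channels in a hidden layer.

We call $\sigma$ *admissible* if it is continuous and, at some point $a$,
$$\sigma(a+u)=\sigma(a)+\sigma_1u+\sigma_2u^2+o(u^2),\qquad \sigma_1\sigma_2\neq0 .$$
Examples are the logistic sigmoid, tanh, softplus, GELU and the softsign sigmoid $u/(1+|u|)$.

Let $D=Bd$ and $K=[0,1]^{B\times d}$. For $s>0$ put $r=\lceil s\rceil-1$. The class $\mathcal F_s$ consists of the $C^r$ functions $f:K\to\mathbb R$ that are symmetric in the $B$ samples and satisfy
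$$\|\nabla^kf(x)\|\le1\quad(0\le k\le r),\qquad \|\nabla^rf(x)-\nabla^rf(y)\|\le\|x-y\|_\infty^{s-r}.$$
Derivatives are measured as multilinear forms on $(\mathbb R^D,\|\cdot\|_\infty)$.

### 3.2. Networks of width $d+1$ are universal and attain the optimal rate

**Theorem 1.** *Let $\sigma$ be admissible and $s>0$. There is a constant $C_s$, depending only on $s$, with the following property. For all $B,d\ge1$, all $L\ge L_0(B,d,s)$ and all $f\in\mathcal F_s$, some network (1) of width $d+1$ and depth at most $L$ satisfies*
$$\sup_K|F-f|\le C_s\,(B!\,L^2)^{-s/(Bd)} .$$

Without smoothness, we still have density at the same width.

**Theorem 2.** *Let $\sigma$ be admissible. Networks (1) of width $d+m$ are dense in the continuous symmetric functions $\mathbb R^{B\times d}\to\mathbb R^m$, for uniform convergence on compact sets.*

*Moreover, let $f$ be a weakly continuous $\mathbb R^m$-valued function of a probability measure on a compact set $X\subset\mathbb R^d$. For every $\varepsilon>0$, a single network of width $d+m$ is within $\varepsilon$ of $f(\frac1B\sum_b\delta_{x_b})$ for all $B$ and all $x\in X^B$.*

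The corresponding lower bounds are as follows.

**Theorem 3.** *Let $\sigma$ be continuous.*

*(a) If $\sigma$ is nondecreasing, every network (1) of width at most $d$ has error at least $1/8$ on $K$ for the target $\frac1B\sum_{b,i}(x_{b,i}-\frac12)^2$.*

*(b) Suppose that $\sigma$ is piecewise rational, with finitely many pieces. For all sufficiently large $W$ there is an $f\in\mathcal F_s$ such that every network (1) with at most $W$ parameters satisfies*
$$\sup_K|F-f|\ge c_{s,\sigma}\,(B!\,W^2)^{-s/(Bd)} ,$$
*where $c_{s,\sigma}>0$ depends only on $s$ and $\sigma$.*

The networks of Theorem 1 have at most $20d^2L$ parameters, and $(20d^2)^{2s/(Bd)}\le400^s$. For the softsign sigmoid, they therefore have both the least possible width and, up to a factor depending only on $s$, the least possible worst-case error for their size. Compared with general functions of $Bd$ variables, symmetry reduces the error by the factor $(B!)^{-s/(Bd)}$, which is of order $B^{-s/d}$.

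Full proofs are in Sections 5 and 6. The proof of Theorem 1 has three steps.

First, we study the maps that add a function $g(x)$ to the spare channel. Shrinking the content of that channel frees it for a new computation without erasing it. This gives sums, products and averages.

Second, we make a quadratic iteration invertible, run it forward, perturb the result slightly, and run it backward. This computes a Chebyshev polynomial of degree $2^k$ in $O(k)$ layers. With it, $O(m)$ layers can read a table of $m^2$ bits.

Third, we use batch averages to sort the grid cells occupied by the samples. Tables indexed by the sorted cells then supply the coefficients of a local polynomial approximation of $f$.

### 3.3. Scope of the results

The construction does not bound the size of the weights, and we make no claim about training. Minimality of the width is proved for scalar outputs, which is the case of a discriminator. ReLU is covered by the lower bounds only. For the logistic sigmoid, Theorems 1, 2 and 3(a) apply but Theorem 3(b) does not, so we do not exclude an even faster rate for that nonlinearity.

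## 4. Conclusion

When batch averages are available at every layer, one channel beyond the input dimension is necessary and sufficient for universality of sigmoid networks. On smooth symmetric functions, these narrow networks match the best rate of ReLU networks of any width. Whether the same holds with weights of moderate size remains open.

## 5. Supplementary material

Throughout this section $\sigma$ is admissible.

### 5.1. Computing with one spare channel

A *state* is a pair $(x,t)\in\mathbb R^{B\times d}\times\mathbb R^B$, where $B$ is arbitrary. Convergence of maps on states means uniform convergence, for each $R$, over all $B$ and all states with entries in $[-R,R]$.

**Definition 1.** $\mathcal N_L$ is the closure of the set of maps $A_k\circ\sigma\circ\cdots\circ\sigma\circ A_0$ with $k\le L$ and with $d+1$ channels throughout. $\mathcal P_L$ is the corresponding set of maps $\mathbb R^2\to\mathbb R^2$, built from ordinary networks of width two, without averages.

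Networks are bounded and uniformly continuous on states with bounded entries, uniformly in $B$. These properties pass to limits and make composition continuous. Since consecutive affine layers merge, $\mathcal N_L\circ\mathcal N_{L'}\subset\mathcal N_{L+L'}$, and likewise for $\mathcal P_L$.

Affine changes of variable before and after $\sigma$ turn it into a function
$$\tau(u)=u+u^2+o(u^2).$$
As $\tau(\eta u)/\eta\to u$ when $\eta\to0$, any channel can cross a layer unchanged in the limit. In particular $\Theta(x,t)=(x,\tau(t))$ lies in $\mathcal N_1$. Also, a map in $\mathcal P_L$ applied to each pair $(x_{b,1},t_b)$, with the other channels unchanged, lies in $\mathcal N_L$.

**Definition 2.** A *batch polynomial* is a function $x\mapsto g(x)\in\mathbb R^B$ obtained from constants and the columns of $x$ by sums, entrywise products and $\rho$. Its *cost* $c(g)$ is the least $L$ such that the shear
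$$S_g(x,t)=(x,t+g(x))$$
lies in $\mathcal N_L$. For a polynomial $p$ in one variable, $\kappa(p)$ is the least $L$ such that $(u,t)\mapsto(u,t+p(u))$ lies in $\mathcal P_L$.

**Lemma 1.** *Constants and columns of $x$ have cost zero. For batch polynomials $g,h$ and $\lambda\in\mathbb R$:*

1. $c(\lambda g+h)\le c(g)+c(h)$;
2. $c(\rho(g))\le c(g)$;
3. $c(g^2+h)\le c(g)+1+\sup_\eta c(g-\eta h)$;
4. $c(gh)\le4c(g)+4c(h)+2$.

*Items 1, 3 and 4 also hold for $\kappa$.*

*Proof.* Shears by constants and columns are affine. Let $Z_\lambda(x,t)=(x,\lambda t)$. For $\lambda\ne0$ we have $S_{\lambda g+h}=S_h\circ Z_\lambda\circ S_g\circ Z_{1/\lambda}$, which gives item 1.

For item 2, conjugate $S_g$ by the invertible affine layer $t\mapsto\rho(t)+\eta(t-\rho(t))$. The result is the shear by $\rho(g)+\eta(g-\rho(g))$. Let $\eta\to0$.

For item 3, the map
$$Z_{\eta^{-2}}\circ S_{-\eta(g-\eta h)}\circ\Theta\circ S_{\eta g}\circ Z_{\eta^2}$$
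fixes $x$ and sends $t$ to
$$\eta^{-2}\big(\tau(\eta g+\eta^2t)-\eta g+\eta^2h\big)=t+g^2+h+o(1).$$

In particular $c(g^2)\le2c(g)+1$. Item 4 follows from $4gh=(g+h)^2-(g-h)^2$. Only item 2 used averages. □

*Proof of Theorem 2.* By Lemma 1, every batch polynomial $g$ has finite cost. Start from $(x,0)$, apply an approximation of $S_g$, and average the last channel. This approximates $\rho(g)$ arbitrarily well by a network (1) of width $d+1$ and depth at most $c(g)$, uniformly in $B$.

Moments separate compactly supported probability measures, and hence multisets of size $B$. By the Stone–Weierstrass theorem, polynomials in the moments are dense in both spaces of the theorem. They are batch polynomials, which settles $m=1$. For general $m$, fill $m$ spare channels one after another. □

**Lemma 2.** *Every nonzero polynomial in one variable satisfies $\kappa(p)\le2\deg p$.*

*Proof.* We show by induction that $\deg p\le2^k$ implies $\kappa(p)\le2^k-1$. The case $k=0$ is clear. A monic $p$ of degree $2^{k+1}$ can be written $g^2+h$ with $\deg g=2^k>\deg h$, by matching coefficients from the top. Item 3 of Lemma 1 gives $\kappa(p)\le2(2^k-1)+1$. Scaling covers all polynomials of degree $2^{k+1}$, and those of lower degree are limits of these. □

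### 5.2. Substitution and polynomials of high degree

We now work in the plane, with coordinates $(u,t)$.

**Definition 3.** For a polynomial vector field $V$ on $\mathbb R^2$, let $v(V)$ be the least $L$ for which there are maps $\Phi_\eta\in\mathcal P_L$ with
$$\Phi_\eta=\mathrm{id}+\eta V+o(\eta)$$
locally uniformly, as $\eta\to0$ from both sides.

Affine fields have $v=0$. The expansion $\tau(\eta u)/\eta=u+\eta u^2+o(\eta)$ gives $v((u^2,0))\le1$.

**Lemma 3.**

1. *$v(\lambda V+V')\le v(V)+v(V')$, and the bound $v\le L$ is preserved by locally uniform limits.*
2. *Let $G$ and $G^{-1}$ be polynomial maps in $\mathcal P_k$, and put $G^*V=(\nabla G)^{-1}(V\circ G)$. Then $v(G^*V)\le v(V)+2k$.*
3. *$\kappa(p)\le v((p(t),0))$.*

*Proof.* For sums, compose $\Phi_{\lambda\eta}$ with $\Phi'_\eta$. For a limit $V_j\to V$, choose $\eta_j\downarrow0$ such that $(\Phi^j_\eta-\mathrm{id})/\eta$ is within $1/j$ of $V_j$ on the ball of radius $j$ whenever $|\eta|\le\eta_j$. Then use $\Phi_\eta^j$ for $\eta_{j+1}<|\eta|\le\eta_j$.

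Item 2 follows by expanding $G^{-1}\circ\Phi_\eta\circ G$ to first order.

For item 3, multiply $u$ by $\eta$, apply $\Phi_\eta$, and divide the first coordinate by $\eta$. The limit is $(u+p(t),t)$. Exchange the two coordinates. □

The next lemma lets us substitute $g$ into a polynomial while computing $g$ only twice.

**Lemma 4.** *For a batch polynomial $g$ and a polynomial $p$ in one variable,*
$$c(p(g))\le2c(g)+6\kappa(p)+2 .$$
*The same holds with $\kappa$ in place of $c$ when $g$ is a polynomial in one variable.*

*Proof.* Let $G_p(u,t)=(u+p(t),t)$. Both $G_p$ and its inverse $G_{-p}$ lie in $\mathcal P_{\kappa(p)}$. Since $G_p^*(0,1)=(-p'(t),1)$, Lemma 3 gives $\kappa(p')\le2\kappa(p)$. As $\lambda\to0$,
$$\frac{G_{\lambda p}^*(0,u)-(0,u)}{\lambda}\to\big(-up'(t),\,p(t)\big),\qquad
\frac{G_{\lambda p'}^*(u^2,0)-(u^2,0)}{2\lambda}\to\big(up'(t),\,0\big).$$
The first limit has $v\le2\kappa(p)$, and the second has $v\le2\kappa(p')+2$. Their sum $(0,p(t))$ therefore has $v\le6\kappa(p)+2$.

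Apply the corresponding maps $\Phi_\eta$ to each pair $(x_{b,1},t_b)$. They move $x$ by $o(\eta)$, so they change $g(x)$ by $o(\eta)$. Hence
$$Z_{1/\eta}\circ S_{-g}\circ\Phi_\eta\circ S_g\circ Z_\eta\longrightarrow S_{p(g)} . \qquad\square$$

By Lemmas 1 and 4, a formula with a bounded number of sums, products, averages and substitutions has cost $O(1+\Sigma)$, where $\Sigma$ is the total cost of its ingredients. We use this freely below.

**Lemma 5.** *For $k\ge1$, the monomial $u^{2^k}$ and the Chebyshev polynomial $T_{2^k}$ have $\kappa=O(k)$.*

*Proof.* Let $p$ be quadratic, with $k$-th iterate $p_k$. We first prove
$$\kappa(p_k')\le2k. \tag{2}$$
For $\delta\ne0$, consider the Hénon map $(u,t)\mapsto(t,p(t)-\delta u)$. Its Jacobian determinant is $\delta$, and its inverse is $(u,t)\mapsto((p(u)-t)/\delta,u)$. Both maps lie in $\mathcal P_1$, because $\kappa(p)\le1$. The $k$-th iterate $G=(G_1,G_2)$ of the Hénon map satisfies
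$$\delta^k\,G^*(1,0)=(\partial_tG_2,\,-\partial_uG_2),$$
so this field has $v\le2k$. Now $G_2$ is a polynomial in $(u,t,\delta)$ that equals $p_k(t)$ at $\delta=0$. The field thus tends to $(p_k'(t),0)$ as $\delta\to0$, and Lemma 3 gives (2).

For $p=u^2$ we have $u^{2^k}=2^{-k}u\,p_k'$. For $p=2u^2-1$ we have $p_k=T_m$ with $m=2^k$, and
$$T_{2m}=1-2(1-u^2)(T_m'/m)^2 .$$
Lemma 1 concludes. □

### 5.3. Reading a table

All implied constants in this subsection are absolute.

**Lemma 6.** *Let $n\ge1$, and let $\psi(y)=\sum_{|k|\le n}a_ke^{ik\omega y}$ be real valued, with $|\omega|\le2\pi$ and $\sum|a_k|\le2^n$. Some polynomial with $\kappa=O(n)$ is within $2^{-n}$ of $\psi$ on $[-2^n,2^n]$.*

*Proof.* Let $|\theta|\le R\le m$, with $m$ a power of two. We have $T_m(\cos(\theta/m))=\cos\theta$, and $|T_m'|\le m^2$ on $[-1,1]$. Therefore
$$\big|T_m\big(1-\theta^2/(2m^2)\big)-\cos\theta\big|\le R^4/m^2,$$
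and this approximation takes values in $[-1,1]$. The sine is a shifted cosine.

Write $\psi(y)=p_1(\cos\omega y)+\sin(\omega y)\,p_2(\cos\omega y)$ with $\deg p_i\le n$. The $p_i$ and their derivatives are bounded by $2^{O(n)}$ on $[-1,1]$. So $\log_2m=O(n)$ gives the required accuracy, and Lemmas 2, 4 and 5 bound the cost. □

We also need to round to the nearest integer. For an integer $P\ge1$, let $\operatorname{as}_P$ be the Taylor polynomial of $\arcsin$ of degree $2P+1$, and put
$$R_P(y)=y-\tfrac1{2\pi}\operatorname{as}_P(\sin2\pi y).$$
The Taylor coefficients of $\arcsin$ are nonnegative and sum to $\pi/2$. Within $1/8$ of an integer, $|\sin2\pi y|\le2^{-1/2}$. Hence
$$|R_P(y)-y|\le\tfrac14\ \text{ for all }y,\qquad |R_P(y)-j|\le2^{-P}\ \text{ if }j\in\mathbb Z,\ |y-j|\le\tfrac18 . \tag{3}$$
Lemma 6 applies to $R_P(y)-y$ for every $n\ge2P+1$.

**Lemma 7.** *Let $m\ge4$ and $J\le m^2$, and let $\beta_0,\dots,\beta_{J-1}\in\{0,1\}$. There is a polynomial $Y$ with $\kappa(Y)=O(m)$ such that $|Y|\le2$ on $[-2^m,2^m]$ and*
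$$|Y(y)-\beta_i|\le2^{-m}\qquad\text{whenever }0\le i<J,\ |y-i|\le\tfrac18 .$$

*Proof.* By the Chinese remainder theorem, the map $i\mapsto(j,k)=(i\bmod(m+1),\,i\bmod m)$ is injective on our indices. Write $\beta_{jk}$ for $\beta_i$, and set the unused entries to zero.

Discrete Fourier interpolation gives real trigonometric polynomials $a$ and $b$, of periods $m+1$ and $m$ and of degree at most $m$, such that
$$a(j)=\sum_{k=0}^{m-1}\beta_{jk}8^{-k}\quad(0\le j\le m),\qquad b(k)=8^k\quad(0\le k<m).$$
Their coefficients are bounded by $2^{O(m)}$. The product $a(i)b(i)$ is the sum of an even integer, the bit $\beta_i$, and a number in $[0,1/7]$. So the function $z=\sin^2(\pi ab/2)$ satisfies
$$|z(i)-\beta_i|\le\sin^2(\pi/14)<1/16 .$$

The Lipschitz constant of $z$ is $2^{O(m)}$. By (3), for a suitable $P=O(m)$ the function $Y^*=R_{m+1}\circ z\circ R_P$ is within $2^{-m-1}$ of $\beta_i$ whenever $|y-i|\le1/8$. Also $|Y^*|\le5/4$ everywhere.

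Finally, $Y^*$ is a formula of bounded length in trigonometric polynomials of degree $O(m)$. On $[-2^m,2^m]$, all its intermediate values and Lipschitz constants are $2^{O(m)}$. Replace each trigonometric polynomial using Lemma 6, with $n$ a large enough multiple of $m$. This changes the result by at most $2^{-m-1}$ and gives cost $O(m)$. □

**Lemma 8.** *For $n,P\ge1$ there is a polynomial with $\kappa=O(n^2+P)$ that maps $[-1,1]$ into itself and is within $2^{-P}$ of $\operatorname{sign}y$ for $2^{-n}\le|y|\le1/2$.*

*Proof.* By Lemma 5, the polynomial
$$z(y)=\tfrac14\sum_{j=0}^n2^jy\,(1-y^2)^{4^j}$$
has cost $O(n^2)$. Let $0<|y|\le1$ and $w_j=2^j|y|$. The $j$-th summand has absolute value at most $w_je^{-w_j^2}\le\min(w_j,1/w_j)$, so $|z|\le1$.

If $2^{-n}\le|y|\le1/2$, all summands have the sign of $y$, and some $w_j$ lies in $[1/4,1/2]$. That summand has absolute value at least $w_j(1-w_j^2)\ge3/16$. Thus $|z|\ge3/64$.

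For odd $k$, consider the expected sign of a sum of $k$ independent $\pm1$ variables of mean $z$. It is a polynomial in $z$ of degree at most $k$, bounded by $1$ on $[-1,1]$. By Hoeffding's inequality it is within $2e^{-kz^2/2}$ of $\operatorname{sign}z$. Take $k=O(P)$ and substitute $z(y)$. □

### 5.4. Sorting the occupied cells

Fix $B,d,s$, and let $n$ be a large integer. From here on, implied constants may depend on $B,d,s$, but on nothing else. The letter $C$ denotes absolute constants, and $C_s$ denotes constants that depend only on $s$.

Put $\gamma=1/(4D+4)$. For $q=0,\dots,D$ let $\xi_q=2^{-n}q/(D+1)$. Let $K_q$ be the set of $x\in K$ for which every number $2^n(x_{b,i}+\xi_q)$ is at distance at least $\gamma$ from $\mathbb Z$. Define $K_q'$ in the same way with $2\gamma$. Each of the $D$ coordinates violates the latter condition for at most one $q$, so
$$K=K_0'\cup\dots\cup K_D'. \tag{4}$$
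Fix $q$ for now.

**Definition 4.** A function $g:K_q\to\mathbb R^B$, depending on $n$, is *cheap* if for every $P\ge1$ there is a batch polynomial $\tilde g$ with
$$c(\tilde g)\le(n+P)^{O(1)},\qquad|\tilde g|\le2^{O(n)}\text{ on }K,\qquad|\tilde g-g|\le2^{-P}\text{ on }K_q .$$
Scalar functions are regarded as constant along the batch.

**Lemma 9.** *Sums, products and averages of cheap functions are cheap. If $g$ is cheap, then so are:*

1. *$\psi(g)$, for a fixed trigonometric polynomial $\psi$ of period $1$;*
2. *$\operatorname{sign}g$, provided $|g|\ge2^{-O(n)}$ on $K_q$;*
3. *$\lfloor g\rfloor$, provided $\operatorname{dist}(g,\mathbb Z)\ge2^{-O(n)}$ on $K_q$.*

*Proof.* Approximate the arguments with $P+O(n)$ in place of $P$. The first assertion then follows from Lemma 1, and item 1 follows from Lemma 6. For item 2, scale $\tilde g$ into $[-1/2,1/2]$ and apply Lemma 8.

For item 3, let $\{y\}$ be the fractional part. For $y\notin\mathbb Z$,
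$$\lfloor y\rfloor=y-\tfrac12+\operatorname{sign}(\sin2\pi y)\,\big|\{y\}-\tfrac12\big| .$$
The last factor is continuous and periodic. Replace it by a fixed trigonometric polynomial within $1/16$. By items 1 and 2, this gives a cheap function within $1/16$ of $\lfloor g\rfloor$. Approximate that function within $1/16$, and apply a polynomial approximation of $R_{P+1}$. □

For $0\le\ell\le n$, write
$$2^\ell(x_b+\xi_q)=k_b+u_b,\qquad k_b\in\{0,\dots,2^{\ell+1}-1\}^d,\quad u_b\in[0,1)^d .$$
A *cell of level $\ell$* is a half-open cube in $\mathbb R^D$ obtained by fixing $k_1,\dots,k_B$. Its local coordinates are the $u_b$.

Read $k_b$ in base $2^{\ell+1}$ as an integer $\nu_b$, with $0\le\nu_b<M_\ell=2^{(\ell+1)d}$. Let $\nu_{(1)}\le\dots\le\nu_{(B)}$ be these integers in sorted order. By the combinatorial number system,
$$I_\ell=\sum_{j=1}^B\binom{\nu_{(j)}+j-1}{j}$$
determines the sorted sequence, and
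$$0\le I_\ell<J_\ell=\binom{M_\ell+B-1}{B}.$$

Call a permutation $\pi$ *sorting* if $\nu_{\pi(j)}=\nu_{(j)}$ for all $j$. For $\alpha=(\alpha_1,\dots,\alpha_B)\in(\mathbb N^d)^B$ of total degree at most $r$, let $U_{\ell,\alpha}$ be the mean of $\prod_ju_{\pi(j)}^{\alpha_j}$ over the sorting permutations.

**Lemma 10.** *The functions $I_\ell$ and $U_{\ell,\alpha}$ are cheap, uniformly in $\ell$.*

*Proof.* On $K_q$, the entries of $2^\ell(x+\xi_q)$ are at distance at least $\gamma2^{-n}$ from $\mathbb Z$. By Lemma 9, $\nu$ and the columns of $u$ are cheap.

For each sample $b$, consider the polynomial $\prod_{a=1}^B\big(y-(\nu_a-\nu_b)\big)$ in $y$. By Newton's identities, its coefficients are fixed polynomials in $\nu_b$ and $\rho(\nu),\dots,\rho(\nu^B)$, so they are cheap. They are integers, and their signs in $\{-1,0,1\}$ are cheap too, because
$$\operatorname{sign}k=\tfrac12\operatorname{sign}(k+\tfrac12)+\tfrac12\operatorname{sign}(k-\tfrac12)\qquad(k\in\mathbb Z).$$

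Descartes' rule of signs is exact for a polynomial with only real roots. The signs therefore determine how many $\nu_a$ are smaller than $\nu_b$, and how many are larger. Hence they determine the indicator
$$e_{j,b}=\mathbf 1[\nu_b=\nu_{(j)}].$$
Every function on the finite set $\{-1,0,1\}^B$ is a polynomial, so each $e_j$ is cheap.

We have $\nu_{(j)}=\sum_be_{j,b}\nu_b\big/\sum_be_{j,b}$. The denominator lies in $\{1,\dots,B\}$, where the reciprocal agrees with a fixed polynomial. Thus $\nu_{(j)}$ and $I_\ell$ are cheap.

Finally, put $g_{j,b}=e_{j,b}u_b^{\alpha_j}$. Möbius inversion over the partitions $\Pi$ of $\{1,\dots,B\}$ gives
$$\sum_\pi\prod_jg_{j,\pi(j)}=\sum_\Pi\prod_{S\in\Pi}\Big((-1)^{|S|-1}(|S|-1)!\,\sum_b\prod_{j\in S}g_{j,b}\Big).$$
This is an explicit form of Lemma 9 of Lucas et al. (2018), and it shows that the left side is cheap. Only sorting permutations contribute to it. For $\alpha=0$ it counts them, and so lies in $\{1,\dots,B!\}$. Dividing by this count as above gives $U_{\ell,\alpha}$.

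The number of operations used does not depend on $n$ or $\ell$. □

### 5.5. Proof of Theorem 1

Let $f\in\mathcal F_s$.

**Coding the target.** Let $Q$ be a cell of level $\ell$ that meets $K$, and let $h=2^{-\ell}$ be its side. Let $y_Q$ be the coordinatewise smallest point of $Q\cap K$, and let $H_Q$ be the Taylor polynomial of $f$ of degree $r$ at $y_Q$. Taylor's theorem gives
$$\|\nabla^k(f-H_Q)(x)\|\le\|x-y_Q\|_\infty^{s-k}\qquad(x\in K,\ 0\le k\le r). \tag{5}$$

If $\ell\ge1$, let $Q'$ be the cell of level $\ell-1$ that contains $Q$. Expand $H_Q-H_{Q'}$ at $y_Q$ and apply (5) to $Q'$. On all of $Q$ we get
$$|H_Q-H_{Q'}|\le\sum_{k\le r}(2h)^{s-k}h^k/k!\le2(2h)^s .$$
If $\ell=0$, then $|H_Q|\le3$ on $Q$.

Let $E\le2^{D+r}$ be the number of monomials of degree at most $r$ in $D$ variables. We define polynomials $p_Q$ by induction on the level, with the convention $p_{Q'}=0$ when $\ell=0$. Expand $h^{-s}(H_Q-p_{Q'})$ in the local coordinates of $Q$, round each coefficient down to a multiple $a_{Q,\alpha}/E$ of $1/E$, and set
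$$p_Q=p_{Q'}+\frac{h^s}{E}\sum_\alpha a_{Q,\alpha}\prod_bu_b^{\alpha_b}. \tag{6}$$
Then $|H_Q-p_Q|\le h^s$ on $Q$ at every level. It follows that $h^{-s}|H_Q-p_{Q'}|\le3\cdot2^s$ on $Q$.

A monomial involves at most $r$ variables. Set the other variables to zero, and use equivalence of norms on polynomials of degree at most $r$ in at most $r$ variables. This gives $|a_{Q,\alpha}|\le C_sE$.

Let $f_\ell$ equal $p_Q$ on each cell $Q$ of level $\ell$, and put $f_{-1}=0$. By (5), $|f-f_n|\le2\cdot2^{-ns}$ on $K$. The construction commutes with permutations of the samples, so each $f_\ell$ is symmetric. We may therefore evaluate (6) at any sorted version of $x$, and then average over the sorting permutations:
$$f_\ell-f_{\ell-1}=\frac{2^{-\ell s}}E\sum_\alpha a_{\ell,\alpha}(I_\ell)\,U_{\ell,\alpha}.$$
Here $a_{\ell,\alpha}(i)$ is the coefficient of the sorted cell with index $i$, or zero if that cell misses $K$.

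Write each integer $a$ as $\sum_{j\ge1}(\mathbf 1[a\ge j]-\mathbf 1[a\le-j])$. Then $f_\ell-f_{\ell-1}$ is a linear combination, with coefficients in $[-1,1]$, of at most $C_s4^D$ terms
$$\beta(I_\ell)\,U_{\ell,\alpha}, \tag{7}$$
where each $\beta$ is a table of $J_\ell$ bits.

**Computing on one grid.** Let $P$ be a large enough multiple of $n$. Replace each term (7) by $Y(\tilde I_\ell)\,\tilde U_{\ell,\alpha}$. Here $\tilde I_\ell$ and $\tilde U_{\ell,\alpha}$ come from Lemma 10 at accuracy $2^{-P}$, and $Y$ comes from Lemma 7 with $m=\lceil\sqrt{J_\ell}\rceil+P$. Since $|\tilde I_\ell|\le2^m$, we have $|Y(\tilde I_\ell)|\le2$ on all of $K$. Summing over terms and levels gives a batch polynomial $g_q$ with
$$|g_q-f|\le3\cdot2^{-ns}\ \text{ on }K_q,\qquad|g_q|\le2^{O(n)}\ \text{ on }K. \tag{8}$$

By Lemmas 1 and 4, each term has cost at most
$$24\kappa(Y)+8c(\tilde I_\ell)+4c(\tilde U_{\ell,\alpha})+10\le C\sqrt{J_\ell}+n^{O(1)}.$$
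When $M_\ell\ge B$, we have $J_\ell\le(2M_\ell)^B/B!\le4^D2^{\ell D}/B!$. The other levels are bounded in number and have $J_\ell=O(1)$. Summing a geometric series gives
$$c(g_q)\le C_s8^D\,\frac{2^{nD/2}}{\sqrt{B!}}+n^{O(1)}. \tag{9}$$

**Joining the grids.** Fix a continuous function $\psi:\mathbb R\to[0,1]$ of period $1$. Choose it equal to $1$ within distance $\gamma$ of $\mathbb Z$, and equal to $0$ at distance at least $2\gamma$. The sum $\sum_{b,i}\psi(2^n(x_{b,i}+\xi_q))$ vanishes on $K_q'$ and is at least $1$ on $K\setminus K_q$.

Approximate $\psi$ by a fixed trigonometric polynomial and apply Lemma 6. This gives a batch polynomial $z_q$ of cost $O(n)$ that is within $1/4$ of the sum on $K$. Apply Lemma 8 to $(\frac12-z_q)/(4D+4)$, and rescale the result to $[0,1]$. For any fixed multiple $P'$ of $n$, we obtain a batch polynomial $\chi_q$ of cost $n^{O(1)}$ with
$$0\le\chi_q\le1\text{ on }K,\qquad\chi_q\ge1-2^{-P'}\text{ on }K_q',\qquad\chi_q\le2^{-P'}\text{ on }K\setminus K_q .$$

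Put
$$w_q=\chi_q\prod_{j<q}(1-\chi_j),\qquad g=\sum_{q=0}^Dw_q\,g_q .$$
The weights $w_q$ are nonnegative. Their sum is $1-\prod_q(1-\chi_q)$, which lies in $[1-2^{-P'},1]$ by (4). By (8), a large enough multiple $P'$ of $n$ gives, on all of $K$,
$$|g-f|\le3\cdot2^{-ns}+2^{O(n)-P'}\le4\cdot2^{-ns}.$$

Each $w_q$ has cost $n^{O(1)}$. By (9) and Lemma 1, there is a constant $C_s'$ depending only on $s$ such that, for $n\ge n_0(B,d,s)$,
$$c(g)\le4(D+1)\,C_s8^D\frac{2^{nD/2}}{\sqrt{B!}}+n^{O(1)}\le\frac{(C_s'2^n)^{D/2}}{\sqrt{B!}} .$$

Given a large $L$, take the largest $n$ with $C_s'2^n\le(B!\,L^2)^{1/D}$. Then $c(g)\le L$. As in the proof of Theorem 2, some network of width $d+1$ and depth at most $L$ is within $2^{-ns}$ of $\rho(g)$ on $K$. Its distance to $f$ is at most
$$5\cdot2^{-ns}\le5\,(2C_s')^s\,(B!\,L^2)^{-s/D}. \qquad\square$$

## 6. Lower bounds

**Proof of Theorem 3(a).** On constant batches $(y,\dots,y)$, the network is an ordinary network $F(y)$ with weight matrices $\Lambda+\Gamma$. Pad its hidden layers to width exactly $d$. Perturb their matrices to make them invertible, and replace $\sigma(u)$ by $\sigma(u)+\delta u$ with $\delta>0$. The perturbed network is an affine function composed with a homeomorphism of $\mathbb R^d$. It therefore attains its minimum over $[0,1]^d$ on the boundary.

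This property passes to uniform limits. So some boundary point $y$ satisfies $F(y)\le F(\frac12,\dots,\frac12)$. The target vanishes at the center and is at least $1/4$ on the boundary, so the error is at least $1/8$. □

**Proof of Theorem 3(b).** We use a theorem of Goldberg & Jerrum (1995), in the form of Theorem 8.4 of Anthony & Bartlett (1999). If a family of classifiers has $W$ real parameters and can be evaluated with $T$ arithmetic operations and comparisons, then its VC dimension is at most $4W(T+2)$.

A network (1) with at most $W$ parameters can be evaluated in $O_\sigma(BW)$ such steps. For fixed layer sizes, the signs of these networks thus have VC dimension at most $V=C_\sigma BW^2$, where $C_\sigma\ge1$ is an integer. There are at most $2^W$ choices of layer sizes. If all these networks together shatter $J\ge V$ batches, Sauer's lemma gives $2^J\le2^W(eJ/V)^V$. Hence every shattered set has size
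$$J\le5C_\sigma BW^2. \tag{10}$$

For $0<h\le1$, let $\Omega_h\subset K$ be the set of batches whose samples have pairwise Euclidean distances greater than $2h\sqrt D$. For small $h$, its volume is at least $1/2$. Choose a maximal family $y^1,\dots,y^J\in\Omega_h$ whose $J\cdot B!$ permuted copies have pairwise Euclidean distances greater than $2h\sqrt D$. By maximality, the closed balls of that radius around the copies cover $\Omega_h$. A ball of radius $\sqrt D$ in $\mathbb R^D$ has volume at most $(2\pi e)^{D/2}$, so
$$J\ge(18h)^{-D}/B! . \tag{11}$$

Fix a smooth function $\phi$ supported in $[-1,1]$ with $\phi(0)=1$, and put $\varphi(x)=\phi(\|x\|_2^2/D)$. On the support of $\varphi$, the first two derivatives of $\|x\|_2^2/D$ have norm at most $2$, and the higher ones vanish. Every derivative of $\varphi$ is therefore bounded independently of $D$.

For signs $\epsilon_j=\pm1$, consider the symmetric function
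$$f_\epsilon(x)=c_sh^s\sum_{j=1}^J\epsilon_j\sum_\pi\varphi\Big(\frac{x-\pi y^j}h\Big).$$
The bumps have disjoint supports. For a small enough $c_s>0$, depending only on $s$, we thus have $\|\nabla^kf_\epsilon\|\le\frac12h^{s-k}$ for all $k\le r+1$. In particular,
$$\|\nabla^rf_\epsilon(x)-\nabla^rf_\epsilon(y)\|\le h^{s-r}\min\big(1,\|x-y\|_\infty/h\big)\le\|x-y\|_\infty^{s-r},$$
so $f_\epsilon\in\mathcal F_s$.

Take $h=(180C_\sigma)^{-1}(B!\,W^2)^{-1/D}$, which is small enough when $W$ is large. By (11),
$$J\ge(10C_\sigma)^DW^2>5C_\sigma BW^2 .$$
By (10), some sign pattern $\epsilon$ on $y^1,\dots,y^J$ is realized by no network with at most $W$ parameters. Since $f_\epsilon(y^j)=\epsilon_jc_sh^s$, every such network has error at least $c_sh^s$ on $f_\epsilon$. □
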